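# Exact Sampling in Tame One-Population BLOG Models in Expected Time Independent of the Number of Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

Milch et al. proved that rejection sampling takes finite time per sample in BLOG models with countably many variables, finite quantifier ranges and an acyclic symbol graph. We strengthen this conclusion for a subclass that we call tame. Tameness restricts the random functions that occur under global quantifiers and the way objects generate other objects, but it does not limit quantifier depth. Suppose a tame model has one population, whose size may have any prior. Then any $k$ variables can be sampled exactly in an expected number of real-arithmetic steps and CPD calls that is polynomial in $k$ and independent of that prior. The same holds for several populations of polynomially related sizes. Neither this relation nor any of our three tameness conditions can simply be dropped.

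## 1 Introduction

A model with unknown objects often describes far more objects than anyone observes. A few dozen citations may be drawn from the work of millions of researchers. One would like the cost of inference to depend on the size of the question and not on the size of the world.

The inference theorem for BLOG [Milch et al., 2005a, Thm. 2] says that, under finiteness and acyclicity conditions, rejection sampling converges and spends finite time on each sample. That sampler instantiates enough variables to determine every quantified formula and set expression it meets. Its cost grows with the number of objects, and under a heavy-tailed prior the expected cost can be infinite. Later work offers two partial remedies. Convergence laws give answers at a cost independent of the number of objects, but these answers are correct only in the limit. Lifted samplers are exact, but they take polynomial time and are confined to fragments such as two-variable logic.

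We obtain exactness and size-independent cost together for *tame* models. In such a model a few types, the *populations*, have arbitrary number priors. Roughly, we require three things.

- Random functions applied to globally quantified variables are finite-valued, and a global set is used only for choosing a uniform member.
- The CPDs of these functions, and of the remaining number statements, have fixed supports and probabilities bounded away from zero. Those number statements have exponential tails.
- These functions and number statements never combine an object from an unbounded nested family with another generated object.

If the population sizes lie between $n_-$ and $n_+$, we sample any $k$ variables exactly in expected time

$$Ck^3\left(1+n_+^{C}\,e^{-(n_-/k)^c}\right),$$

where $C,c>0$ depend on the model but not on its population priors. With one population, this is at most a polynomial in $k$. We count real-arithmetic operations and CPD calls at unit cost. Conditioning on evidence $e$ still costs a factor $1/P(e)$.

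Sec. 2 gives two examples, and Sec. 3 defines tame models. Sec. 4 shows that their quantifiers can be eliminated outside a rare event with a simple structure. Sec. 5 gives the sampler and the main result, Thm. 1. Sec. 6 explains why restrictions are needed, and Sec. 7 reviews earlier work.

## 2 Examples

**Example 1.** An unknown number of researchers write publications, and each citation refers to a publication chosen uniformly. This is part of the citation model of Milch et al. [2005a].

```
#Researcher ~ Prior();
#Publication: (Author) -> (r) ~ Poisson[5]();
Title(p) ~ TitlePrior();
PubCited(c) ~ Uniform({Publication p});
```

To determine the set in the last line, one must sample a publication count for every researcher. If there are $n$ researchers with probability $1/(n(n+1))$, this takes infinite expected time. Choosing a uniform researcher and then one of her publications would be fast, but would give the wrong distribution.

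**Example 2.** An infection spreads through a contact network of unknown size. `LinkCPD` may be any CPD whose probabilities lie in $[0.01,0.99]$.

```
#Person ~ Prior();
Sociability(x) ~ Gaussian[0,1]();
Meets(x,y) ~ LinkCPD(Sociability(x), Sociability(y));
Immune(x) ~ Bernoulli[0.9]();
First ~ Uniform({Person x});
Ill(x) if exists Person y (Meets(First,y) & !Immune(y) & Meets(y,x))
       then ~ Bernoulli[0.3]() else ~ Bernoulli[0.01]();
Traced(x) ~ Uniform({Person y : Meets(x,y) & Ill(y)});
```

Membership in the last set is decided through a quantifier over all people, and the relation under that quantifier depends on real-valued attributes.

## 3 Syntax and Semantics: Tame Models

### 3.1 Acyclic models

We use the semantics of Milch et al. [2005a]. A number statement $\kappa$, applied to generating objects $\bar o$, creates objects $(\kappa,\bar o,i)$ with *indices* $i=1,\dots,N$. The basic variables are these counts $N$ and the values of random functions. Each variable is drawn from the elementary CPD in the first clause of its statement whose condition holds. We write the default case as a last clause. A variable whose arguments do not exist takes its default value. A CPD can return a generated object only if that object was passed to it.

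In the *symbol graph*, the parents of a random function or type are the random functions and quantified types in its statements, together with its argument or generating types. Call a model *acyclic* if it meets the three hypotheses of [Milch et al., 2005a, Thm. 2]: argument and generating types are countable, quantifiers and set expressions have finite ranges, and the symbol graph has no cycle. Such a model defines a unique distribution $P$, obtained by sampling the symbols in a topological order. We fix one such order, and "earlier" always refers to it.

### 3.2 Tameness

We assume that each user-declared type is either *enumerated*, with finitely many guaranteed objects and no number statement, or *generated*, with no guaranteed objects. Boolean counts as enumerated. Generating functions return types of these two kinds.

One or more generated types are designated *populations*. Each has a single number statement with no generating functions, conditions or CPD arguments. We write $\mathbf n$ for the vector of population sizes, and $n_-,n_+$ for its least and greatest entries. Members of populations are *roots*. The roots of an object are those in its generation history, including itself if it is a root. The roots of a variable are those of its arguments.

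Some random functions are designated *core functions*. Their arguments must be enumerated or generated, and their values enumerated. The *core statements* are their dependency statements and all number statements other than those of populations. The variables of these statements are *core variables*.

A *core formula* is a first-order formula over enumerated and generated types. Its terms are built from logical variables and arbitrary closed terms by applying core functions and generating functions. A *lifted expression* has one of the forms

$$\varphi(\bar t)\qquad\text{or}\qquad \mathtt{Uniform}(\{\tau\ x:\varphi(\bar t,x)\}).$$

Here $\varphi$ is a core formula, $\tau$ is generated, and $\bar t$ lists arbitrary terms containing no variable bound in the expression. The second form is a *draw*. It returns null if the set is empty.

A quantifier or set expression is *local* if it ranges over an enumerated type, or over the objects created by one application of a core number statement. An example is `{Publication p : Author(p) = r}`. A generated type other than a population is *unbounded* if one of its number statements has a CPD of infinite support, or a generating function that returns an unbounded type.

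**Definition 1.** An acyclic model of the above form is *tame* if:

- **(T1)** In each clause $c$ of a core statement, the condition is a core formula, and the CPD has a support $S_c$ that does not depend on the CPD's arguments. For each value in $S_c$, its probability is bounded away from zero as those arguments vary. Core number statements also satisfy $\Pr(N\ge j)\le C_0\theta^j$ for fixed $C_0$ and $\theta\in(0,1)$.
- **(T2)** Every quantifier and set expression is local or lies in a lifted expression.
- **(T3)** A core statement with an argument or generating object of unbounded type has no other one of generated type.

Functions outside the core may return objects, strings or reals, and may supply arguments to the CPDs of core statements. A finite table containing zeros meets (T1) once it is split into clauses, provided its arguments can be tested by core formulas. To query a core sentence, we add a Boolean constant that it defines.

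Ex. 1 is tame with no core functions, as is the urn model of Milch et al. Ex. 2 is tame with core functions `Meets`, `Immune` and `Ill`.

### 3.3 Cost

Each of the following takes one step:

- an arithmetic operation, comparison, exponential or logarithm on reals;
- drawing a uniform real, or looking up a stored value;
- drawing a uniform root, moving to the next root of a population, or testing two roots for equality;
- calling a nonrandom function or an elementary CPD on explicitly given arguments.

A CPD call returns either the probability of a value or a sample computed from a uniform seed. There is no rounding operation.

Fix a tame model $M$. All constants below may depend on $M$, but not on its population priors or on $\mathbf n$. The constant $C$ may change from line to line.

## 4 Semantics: Eliminating Quantifiers

### 4.1 The shadow of a world

A *response* for a core variable $V$ is a vector $Z_V\in\prod_c S_c$, with one entry for each clause. An assignment $Z$ of responses *describes* a world if every core variable whose arguments exist has the value $Z_V[c]$, where $c$ is its applicable clause. Responses are useful because they can be chosen without regard to one another.

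Let $b\ge1$ be an integer, fixed below. We take it at least as large as every member of a finite support of a core number statement, and as the least member of every infinite one.

The *plain objects* are the roots and, recursively, the objects $(\kappa,\bar o,i)$ of non-population types that are not unbounded, with $i\le b$ and $\bar o$ plain or enumerated. A core variable is *plain* if all its arguments are plain or enumerated. A plain number variable of an unbounded type is a *stem*. By (T3), the objects of unbounded type form disjoint trees below the stems. A core variable with an argument in such a tree has no other generated argument, and it has the same roots as the stem.

A *site* is a plain object or a stem. The site of a plain object is the object itself, and the site of a tree object is its stem.

**Definition 2.** The *shadow* of $Z$ is the following relational structure. It contains null and the enumerated objects, as constants, and all plain objects. It contains a tree object $(\kappa,\bar o,i)$ when it contains $\bar o$ and $i\le\max_c Z_{(\kappa,\bar o)}[c]$. Its relations are:

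- a predicate for the objects of each number statement, and the graphs of the generating functions;
- $\mathrm{In}_c$, which holds of $(\kappa,\bar o,i)$ when $i\le Z_{(\kappa,\bar o)}[c]$;
- $R_{f,c,v}$, which holds of $\bar o$ when $Z_{f(\bar o)}[c]=v$.

When discussing an expression in the statement for a symbol $f$, we keep only the objects, sites and relations that belong to statements earlier than $f$.

**Lemma 1.** For each lifted expression there are a list of terms, its *parameters*, and a formula $\psi$ about the shadow, independent of $b$ and $\mathbf n$, with the following property. Suppose $Z$ describes a world in which the parameters have values $\bar a$. Then a lifted formula is true exactly when $\psi(\bar a)$ holds, and the set in a draw is $\{x:\psi(\bar a,x)\}$. The parameters use only earlier symbols.

*Proof.* By induction along the order, we define in the shadow the existing objects of each type and the graph of each core function. Closed terms are treated as extra parameters.

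Every root exists. Any other generated object exists exactly when its generating objects exist and it satisfies $\mathrm{In}_c$ for the first clause $c$ whose condition holds. For existing arguments, $f(\bar o)=v$ exactly when $R_{f,c,v}(\bar o)$ holds for the first such clause. Null arguments give the default value. By (T1), the conditions are core formulas in earlier symbols. We translate them by unnesting terms, substituting the definitions already obtained, and restricting quantifiers to existing objects.

The same translation gives $\psi$. For a draw we add that $x$ exists and has type $\tau$. Parameter values lie in the earlier part of the shadow because CPDs only return generated objects passed to them. ∎

Let $q^*$ bound the quantifier ranks of these formulas, and let $\ell$ bound their numbers of free variables. Let $D$ bound the number of roots of an object or core variable, and put $s=D(\ell+q^*)$.

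The *family* of a stem is the substructure on its tree objects and the constants. The *$q$-type* of a family with distinguished objects is the set of formulas of rank at most $q$ that those objects satisfy in it. For a given number of distinguished objects there are finitely many $q$-types. We can therefore fix $b$ so large that $2C_0\theta^b\le1$ and:

> $(*)$ For each initial segment of the order, every $q^*$-type that a stem's family can have, with at most one distinguished object, is attained by responses whose counts are all at most $b$.

### 4.2 Noise

We next generate the world from independent noise of three kinds.

- Every variable $V$ has a uniform *seed* $U_V$.
- For every variable $V$ and potential object $x$ there is a *clock*, which rings at the times of a rate-one Poisson process.
- Every core variable has a *mark*. With probability $1-\eta$ it is blank. Otherwise it is uniform on $\prod_c S_c^b$, where $S_c^b$ is $S_c$ with any counts above $b$ removed.

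By (T1), we can fix $\eta\in(0,1/2]$ below the probability of every value in every $S_c^b$.

Given $\mathbf n$, the *ideal sampler* evaluates variables recursively, enumerating the range of every quantifier and set expression. Suppose the arguments of $V$ exist and clause $c$ applies, with distribution $p$.

1. If $V$ is core and its mark is not blank, $V$ takes entry $c$ of the mark.
2. If $V$ is core and its mark is blank, $V$ is the inverse transform at $U_V$ of $(p-\eta\,\mathrm{Unif}(S_c^b))/(1-\eta)$.
3. If the clause is a draw, $V$ is the member of the set whose $V$-clock rings first.
4. Otherwise the CPD is called with seed $U_V$.

Each variable uses only its own noise and earlier symbols, and it has the prescribed conditional law. So the ideal sampler has law $P(\cdot\mid\mathbf n)$.

Let $Z_V$ be the mark of $V$ if that is not blank. Otherwise start from a fixed vector in $\prod_cS_c^b$ and, if the arguments exist, replace the applicable entry by the value of $V$. This $Z$ describes the generated world.

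### 4.3 Profiles

A core variable is *small* if every index in its arguments, other than the index of a root, is at most $b$. Let $S$ be a set of roots and $y\notin S$ a root. A *pattern for $y$ over $S$* assigns non-blank marks to the small variables whose roots include $y$ and lie in $S\cup\{y\}$. By renaming, the same pattern makes sense for every root of that population outside $S$. Different roots $y$ use disjoint sets of variables.

**Definition 3.** The marks are *generic* if, for every $S$ with $|S|\le s$, every population and every pattern, some root of that population outside $S$ shows the pattern. The event that one such requirement is violated is a *failure*.

For $n_+\ge1$ there are at most $C_1n_+^s$ failures. Let $\gamma\in(0,1)$ be a lower bound on the probability of any given non-blank marks on the small variables whose roots lie in a set of at most $s+1$ roots.

**Definition 4.** Let $\bar a$ be a tuple in a shadow, and let $S$ be its set of roots. The *$q$-profile* of $\bar a$ records:

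- the site of each entry, or the entry itself if it is a constant;
- the response of each plain variable, other than a stem, with roots in $S$;
- for each stem with roots in $S$, the $q$-type of its family, with the entries of $\bar a$ in that family distinguished.

In this record each root is named only by its population and its order of first appearance in $\bar a$. "Profile" alone means $q^*$-profile.

Tuples of a given length have finitely many profiles.

**Lemma 2.** Take two shadows whose responses agree with generic marks wherever those are not blank. If $q\le q^*$, then tuples $\bar a,\bar a'$ of length at most $\ell+q^*-q$ with the same $q$-profile satisfy the same formulas of rank at most $q$.

*Proof.* Every atomic fact about $\bar a$ is determined by the sites, by the response of a plain variable, or within a single family. This settles $q=0$.

Let $q>0$, and let $x$ be an element of the first shadow. By symmetry and induction, it suffices to find $x'$ such that $(\bar a,x)$ and $(\bar a',x')$ have the same $(q-1)$-profile.

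Treat the roots of $x$ that do not occur in $\bar a$ one at a time. For such a root $y$, consider the plain variables that involve $y$ and otherwise only roots already matched. By $(*)$, some pattern copies their responses, except at stems, where it produces families of the same $q^*$-types. Genericity gives a root $y'$ in the second shadow that shows this pattern over the roots already matched.

Now corresponding families have equal $q$-types, with the entries of $\bar a$ and $\bar a'$ distinguished. The new families contain no such entries. If $x$ is plain or a constant, let $x'$ be the corresponding object. Otherwise, equality of $q$-types gives an $x'$ in the corresponding family that preserves the $(q-1)$-type. All other families keep equal types. ∎

Hence each formula $\psi$ of Lemma 1 has a finite *table* that maps profiles to truth values and is correct whenever the marks are generic. We enter "false" for profiles that never occur with generic marks. The tables do not depend on $\mathbf n$, and they are built into the sampler.

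## 5 Inference

The sampler first makes a fast pass that trusts the tables and reads very little noise. It then makes a randomized correction that removes the error exactly.

### 5.1 Reading the noise lazily

The main difficulty is to find the first clock to ring among objects whose total number is unknown, as in Ex. 1.

Give each number variable $V$ of an unbounded type the *capacity* $K_V=b+G_V$, where $G_V$ is the inverse transform at $U_V$ of the law $\Pr(G\ge j)=\theta^j$. In case 2 of the ideal sampler, counts of at least $b+j$ have probability at most $2C_0\theta^{b+j}\le\theta^j$. Since both inverse transforms use $U_V$, every entry of $Z_V$ is at most $K_V$.

For a stem $a$, let $T_a$ be the tree obtained by giving each number variable its capacity. For a plain object $a$, let $T_a=\{a\}$. We call the members of $T_a$ the *slots* of $a$. Every shadow object with site $a$ is a slot of $a$.

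The trees $T_a$ are independent, and each has one of finitely many laws $\nu$. Their sizes have finite moments of all orders. Put

$$\mu=E|T|,\qquad \Phi(t)=E\,e^{-t|T|},\qquad \nu_t(T)=\nu(T)\,e^{-t|T|}/\Phi(t).$$

Composing geometric generating functions expresses $\Phi(t)$ as a rational function of $e^{-t}$. Let $\alpha>0$ be a lower bound, over these laws, on the probability of the smallest tree. Then

$$\alpha\,e^{-t|T|}/\Phi(t)\le1\qquad\text{for all }T\text{ and all }t\ge0.\tag{1}$$

The fast pass makes three kinds of *request*:

1. Read a mark or a seed. A seed that determines a capacity is read only after its site has been opened.
2. *Open* a site $a$, that is, read $T_a$. Sites not yet opened are *closed*.
3. For a draw $V$, find the next ring among the $V$-clocks that it watches. These belong to an explicit list $X_0$ of slots on open sites, and to all slots of a disjoint set $A$ of sites. The site that rings is opened.

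The *watch time* $t(a)$ of a closed site is the time for which its clocks have been watched, summed over all draws.

**Lemma 3.** Given the answers to adaptively chosen requests, the unread marks, the closed trees and the unwatched parts of the clocks are independent. The marks and clocks have their prior laws, and a closed tree $T_a$ has law $\nu_{t(a)}$. Given the trees, unread seeds are independent and uniform subject to the capacities.

*Proof.* The answers involve a closed tree only through the silence of its watched clocks. Given $T_a$, this has probability $e^{-t(a)|T_a|}$. The likelihood thus factors over closed sites and involves no other unread noise. Bayes' rule gives the claim. ∎

To open $a$, we propose $T\sim\nu$ and accept with the probability in (1), at $t=t(a)$. Each trial succeeds with probability $\alpha$, and the result has law $\nu_{t(a)}$.

To find the next ring, we use thinning [Lewis and Shedler, 1979]. By Lemma 3, the hazard rate for a closed site with watch time $t$ to have tree $T$ and ring at a given $x\in T$ is $\nu_t(T)$. We generate *candidates* as follows.

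- Members of $X_0$, and slots on open sites of $A$, are candidates at rate one each. They are always kept.
- Triples $(a,T,x)$ with $a\in A$ and $x\in T$ are candidates at rate $\nu(T)/\alpha$. A triple is discarded if $a$ is open. Otherwise it is kept with the probability in (1), evaluated at the watch time of $a$ at that moment.

Kept triples have rate exactly $\nu_t(T)$, so the first kept candidate answers the request.

The triples of one site have total rate $\mu/\alpha$. To generate one, we need a pair $(T,x)$ with probability $\nu(T)/\mu$. We use the usual size-biased construction [Lyons et al., 1995]. First choose $x$ with probability proportional to

$$\Pr(x\in T)=\prod_i\theta^{\max(i-b,0)},$$

where $i$ runs over its indices below the stem. Then generate $T$, giving the corresponding number variables the capacities $\max(i,b)+G$ with fresh geometric variables $G$. Both steps need only finite choices and geometric variables, which we generate by coin flips.

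Every answer is produced from its correct conditional law using fresh random numbers. We may therefore regard the algorithm as reading one fixed sample of the noise. Its discarded proposals carry no further information about that sample.

### 5.2 The fast pass

The fast pass follows the ideal sampler and stores the values and responses it computes. It differs only at lifted expressions. For a lifted formula, it evaluates the parameters $\bar a$, computes their profile by recursive calls, and consults the table.

For a draw, let $S$ be the set of roots of $\bar a$. Call a site *old* if its roots lie in $S$. There are boundedly many old sites. The pass opens them and lists the set $X_0$ of shadow objects $x$ on them for which the table accepts $(\bar a,x)$.

The other sites fall into boundedly many *strata*, namely their orbits under the population-preserving permutations of roots that fix each member of $S$. A site in a stratum is specified by a tuple of distinct *new* roots, outside $S$. So the size of a stratum is a product of falling factorials. A uniform site is found by drawing roots until they are distinct and outside $S$.

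Take a site $a$ in a stratum. Consider the small variables whose roots lie in $S\cup\mathrm{roots}(a)$ but not all in $S$. The stratum is *live* if some non-blank marks on these variables put an object $x$ with site $a$ into the shadow and make the table accept $(\bar a,x)$. Given the profile of $\bar a$, this is a finite test that does not depend on the choice of $a$. For each site of a live stratum, fix such marks and such an $x$, its *witness*. The indices of a witness below its stem are at most $b$, so it is a slot whatever the capacities are.

Let $A$ be the union of the live strata. If $A$ and $X_0$ are empty, the draw returns null. Otherwise it requests rings until one comes from a shadow object $x$ for which the table accepts $(\bar a,x)$, and it returns $x$.

**Lemma 4.** If the marks are generic, every value and response computed by the fast pass equals the ideal one.

*Proof.* We use induction along the order. The computed profiles are then correct, so the tables are correct by Lemmas 1 and 2. It remains to show that a draw watches every member $x$ of its set.

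If the site of $x$ is old, then $x\in X_0$. Otherwise consider the plain variables in the profile of $(\bar a,x)$ that involve a new root. Use their actual responses as marks, except at stems. At each stem, use $(*)$ to choose marks that give a family of the same $q^*$-type, with $x$ distinguished if it lies there. These marks reproduce the profile of $(\bar a,x)$, which the table accepts. So the stratum is live, and $x$ is one of its slots. ∎

Count each step of the pass as one *move*, except that a whole scan of the history counts as a single move. Such scans compute a watch time or select among open slots. A pass of $W$ moves takes $O(W^2)$ steps.

Before each request, the pass *gives up* if it has made more than $\varepsilon n_-$ moves. A request that has begun is always completed, so giving up does not bias the noise.

Call a root *touched* if it has been named in a request or an answer. The set $A$ is specified by $S$ and a list of strata, so each request touches boundedly many roots. Call a site in a stratum *fresh* if none of its new roots is touched. We can fix $\varepsilon>0$ and $n_0\ge1$ so that, whenever $n_-\ge n_0$, the following hold throughout the pass:

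- (i) For any $S$ with $|S|\le s$, each population has at least $n_-/2$ untouched roots outside $S$.
- (ii) Each stratum has at least $\varepsilon n_-$ sites, and at least half of them are fresh.
- (iii) Each attempt to draw distinct new roots succeeds with probability at least $1/2$.

**Lemma 5.** If $n_-\ge n_0$, a fast pass for $k$ variables takes expected time at most $Ck^3$. For some $c>0$, it gives up with probability at most $Cn_-e^{-(n_-/k)^c}$.

*Proof.* The random loops of the pass generate geometric variables, draw distinct roots, open sites, or generate the candidates of a draw. We claim that, whatever the history, each trial is the last of its loop with probability at least a constant $\delta>0$. This is clear for the first three kinds.

Consider a draw. If $A$ is empty, its first candidate succeeds. Otherwise there are at most $\varepsilon n_-\le|A|$ open slots. Taking $\mu$ to be the largest mean tree size, the total candidate rate is at most $|X_0|+|A|(1+\mu/\alpha)$.

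A fresh site is closed, and its witness is a kept candidate at rate $\sum_T\nu_t(T)=1$. The marks involving its new roots are unread. They therefore equal the marks fixed for that site with probability at least $\gamma$, and in that case the witness passes the test. By (ii), the next candidate is the last with probability at least

$$\gamma\cdot\frac{|X_0|+|A|/2}{|X_0|+|A|(1+\mu/\alpha)}\ \ge\ \frac{\gamma}{2(1+\mu/\alpha)}.$$

This proves the claim.

Now let $u\ge2$ be an integer. As long as no loop has exceeded $u$ trials, all trees and local ranges have size $u^{O(1)}$. The $q^*$-type of a family is computed in time polynomial in its size. So each evaluation makes $u^{O(1)}$ moves of its own and $u^{O(1)}$ calls to earlier symbols. The recursion has bounded depth, so the pass has made at most $ku^d$ moves, for a constant $d\ge1$.

Thus, if $W>ku^d$, some loop begun within the first $ku^d+1$ moves has more than $u$ trials. A union bound gives

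$$\Pr(W>ku^d)\le(ku^d+1)(1-\delta)^u.$$

Summing over $u$ gives $EW^2\le Ck^3$. Taking $u=\lfloor(\varepsilon n_-/k)^{1/d}\rfloor$ gives the second claim with $c=1/(2d)$. If this $u$ is below 2, that claim holds by enlarging $C$. ∎

### 5.3 The correction

Checking whether the marks are generic would take too long. Instead we adapt the method of Karp et al. [1989] for sampling from a union of events. List the failures as $F_1,\dots,F_J$, and put

$$\beta=C_1n_+^s(1-\gamma)^{n_-/2}.$$

Let $H$ be the history of a completed fast pass. A failure says that no root $y$ shows a certain pattern, and different roots use disjoint marks. By Lemma 3 and (i),

$$p_j:=\Pr(F_j\mid H)=\prod_y\bigl(1-\Pr(y\text{ shows the pattern}\mid H)\bigr)\le(1-\gamma)^{n_-/2}.$$

Hence $\sum_jp_j\le\beta$. The product form also lets us compute each $p_j$, and sample all small marks given $H$ and $F_j$, in time polynomial in $n_+$.

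The complete sampler is as follows.

1. If $n_-<n_0$ or $\beta>1$, run the ideal sampler and stop.
2. Run the fast pass. If it gives up, go to step 5. Otherwise let $z$ be its result.
3. With probability $1-\beta$, return $z$.
4. Choose $j$ with probability $p_j/\beta$, returning $z$ with the remaining probability. Sample the marks of all small variables given $H$ and $F_j$. If some $F_i$ with $i<j$ occurs, return $z$.
5. Keep the noise, discard all computed values, and return the result of the ideal sampler. Supply any noise not yet generated from the law in Lemma 3.

### 5.4 Exactness and running time

**Theorem 1.** Let $M$ be a tame BLOG model. There are constants $C,c>0$, independent of its population priors, with the following property. Given $\mathbf n$ and any $k\ge1$ basic variables, the sampler returns values whose law is exactly their joint law under $P(\cdot\mid\mathbf n)$. Its expected number of steps, counted as in Sec. 3.3, is at most

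$$Ck^3\left(1+n_+^{C}\,e^{-(n_-/k)^c}\right).\tag{2}$$

*Proof.* If step 1 applies or the fast pass gives up, the output is the ideal output. Otherwise fix the history $H$, and let $F=\bigcup_jF_j$.

Take a configuration $\xi\in F$ of the small marks with $\Pr(\xi\mid H)>0$, and let $j$ index its first failure. Step 5 is reached with $\xi$ with probability

$$\beta\cdot\frac{p_j}{\beta}\cdot\Pr(\xi\mid H,F_j)=\Pr(\xi\mid H).$$

The remaining noise is independent of $\xi$ given $H$. So, for any set $B$ of outputs,

$$\Pr(\text{output}\in B\mid H)=\Pr(\text{ideal output}\in B,\ F\mid H)+\Pr(F^c\mid H)\,\mathbf 1[z\in B].$$

On $F^c$ the ideal output is $z$, by Lemma 4. The right side is therefore $\Pr(\text{ideal output}\in B\mid H)$, which proves exactness.

For the time bound, let $L$ be the total number of slots. There are $O((1+n_+)^D)$ sites, so each moment of $L$ is polynomial in $n_+$. Opening all sites takes expected time polynomial in $n_+$, whatever the history. After that, the ideal sampler takes at most $Ck(1+L)^C$ steps, because every range has size $O(1+L)$ and the recursion has bounded depth.

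For $c<1$ and $n_+\ge1$ we have $\beta\le Cn_+^se^{-(n_-/k)^c}$. So the expected cost $Ck(1+n_+)^C$ of step 1 is within (2) when $\beta>1$. It is also within (2) when $n_-<n_0$, since the exponential is then bounded below.

In the remaining case, steps 2 and 3 cost at most $Ck^3$ in expectation, and step 4 costs at most $\beta\cdot Cn_+^C$. By the Cauchy–Schwarz inequality, step 5 contributes at most

$$Ck\,n_+^C\bigl(\Pr(\text{the pass gives up})+\beta\bigr)^{1/2}.$$

Lemma 5 now gives (2), after decreasing $c$. ∎

**Corollary 1.** Let $M$ be tame and fix $a\ge1$. Suppose that one of the following holds:

- $M$ has one population, with any prior;
- $n_+\le n_-^a$ almost surely;
- the population priors are Poisson, with means in $[\lambda,\lambda^a]$ for some $\lambda\ge1$.

Let the query and the evidence instantiation $e$ involve $k$ variables, with $P(e)>0$. Then each rejection sampling step takes expected time at most $Ck^C$, and an exact posterior sample takes expected time at most $Ck^C/P(e)$. The constant may depend on $a$, but not otherwise on the priors.

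*Proof.* Draw $\mathbf n$ from its prior and apply Thm. 1. In the first two cases, use $\sup_{n\ge0}n^{aC}e^{-(n/k)^c}=O(k^{aC})$.

In the third case, each population is smaller than $\lambda/2$ with probability at most $e^{-\lambda/8}$. The Cauchy–Schwarz inequality gives

$$E\bigl[n_+^Ce^{-(n_-/k)^c}\bigr]=O\Bigl(\lambda^{aC}\bigl(e^{-(\lambda/2k)^c}+e^{-\lambda/16}\bigr)\Bigr)=O(k^{aC}).$$

Wald's identity gives the bound for a posterior sample. ∎

## 6 Limits

The conclusion of Thm. 1 does not extend to all acyclic models. In the models below every CPD is given by an explicit formula, so we consider samplers that use the operations of Sec. 3.3 without external calls.

**Theorem 2.** In each case below there are an acyclic model and a Boolean variable that no such sampler generates, even within total variation distance $1/10$, in expected time bounded over the stated sizes:

- (a) a tame model with two populations of arbitrary sizes;
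- (b) a model with one population of arbitrary size, violating only (T3);
- (c) a model with two populations and $n_+\le n_-^2$, violating only (T2);
- (d) as in (c), but violating only (T1).

*Proof.* Let $\chi$ say that a binary relation is a perfect matching, so that $\chi$ has a model of size $m$ exactly when $m$ is even. Each model has a population $Y$, a type $X$, and independent fair coins $R(y,x,x')$. Put $h=m^3$. We choose sizes, with $2^h\le|Y|\le2^{O(m^4)}$, for which the query probability tends to 1 along even $m$ and to 0 along odd $m$.

A given relation between two given sets of size at most $m$ equals the restriction of $R(y,\cdot,\cdot)$ for some $y$, except with probability $\exp(-2^{h-m^2})$. This tends to zero even after multiplication by $|Y|^2$.

For (a), take $|X|=m$ and $|Y|=2^h$. The query says that $R(y,\cdot,\cdot)$ satisfies $\chi$ for some $y$.

In the other cases, each $x$ has an owner in $Y$. Let $X_r$ be the set owned by $r$. The query says that there is an $r$ such that:

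- for every $r'$, some $R(y,\cdot,\cdot)$ restricts to an injection from $X_{r'}$ to $X_r$; and
- some $R(y,\cdot,\cdot)$ restricted to $X_r$ satisfies $\chi$.

It suffices to arrange that $\max_r|X_r|=m$ with probability tending to one.

For (b), let each $r$ generate $X_r$, with $\Pr(|X_r|\ge j)=2^{-j^3}$, and take $|Y|=2^{h+m}$. All these sets are smaller than $m$ with probability at most $\exp(-2^m)$. Some set is larger than $m$ with probability at most $2^{h+m-(m+1)^3}$.

For (c), let $X$ be a population and choose owners uniformly. Take $|X|=2^{(2m-1)h}$ and $|Y|=2^{(2m+1)h}$, with $m\ge2$. Some set is larger than $m$ with probability at most $|X|^{m+1}/|Y|^m=2^{-h}$. Each set has size $m$ with probability at least $2^{-2mh}/(2m^m)$. For balls thrown independently into bins, the probability that all loads are below $m$ is at most the product of the individual probabilities [Dubhashi and Ranjan, 1998]. Here that product is at most $\exp(-2^h/(2m^m))$.

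For (d), modify (c) by adding a core predicate `Owns(r,x)` whose deterministic CPD receives the argument `Owner(x) = r`. Write the query using `Owns`.

Now suppose a sampler has expected time at most $C$. Stop it after $10C$ steps, which changes its output with probability at most $1/10$. With probability tending to one, the roots it draws are far from one another and from the ends of their populations. Its tests on roots then have outcomes that do not depend on $m$.

Fix its uniform reals. A function of $m$ built from constants by arithmetic, exponentials and logarithms, and defined for large $m$, eventually has constant sign or is eventually zero [Hardy, 1910]. Our sizes are such functions. By induction on the steps, every comparison has a fixed outcome for large $m$, and so does the output. By bounded convergence, the probability of returning "true" converges. But this probability is at least $0.8-o(1)$ for even $m$ and at most $0.2+o(1)$ for odd $m$, a contradiction. ∎

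## 7 Related Work

The likelihood weighting algorithm of Milch et al. [2005b] avoids irrelevant variables, but it still determines every set that is passed to a CPD. Milch [2006] and Wu et al. [2018] extend the semantics and inference algorithms of BLOG. We know of no bound in this line of work that is uniform in the number of objects.

The closest results are convergence laws. The zero-one law for first-order logic is due to Glebskii et al. [1969] and Fagin [1976], and Lemma 2 is a version of the extension-axiom argument. Such laws were developed for relational and lifted Bayesian networks by Jaeger [1998], Koponen [2020], and Koponen and Weitkämper [2021]. Koponen and Tousinejad [2024] treat random expansions of given trees of bounded height. These papers allow aggregation functions that we do not, but their size-independent answers are asymptotic. Thm. 1 is exact at every size, and it covers randomly generated families and uniform draws from definable sets. Abiteboul et al. [1992] used extension axioms, with a fallback for exceptional inputs, to evaluate database queries quickly on average.

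Exact lifted sampling takes time polynomial in the domain size for two-variable logic with counting [Wang et al., 2024]; see also arXiv:2612.16091. Those algorithms output a whole world and condition on a sentence without paying $1/P(e)$, so they solve a different problem. With three variables, exact model counting is already $\#\mathrm P_1$-complete for a fixed sentence [Beame et al., 2015]. Fair-coin relations on one population form a tame model. Thus Thm. 1 samples, in constant expected time, events whose exact probabilities are $\#\mathrm P_1$-hard to compute. The use of the possible sizes of models to limit lifted inference, as in Sec. 6, follows Jaeger [2015].

Generating only the inspected parts of a huge random object is the subject of Goldreich et al. [2010] and Biswas et al. [2020]. Making an approximate sampler exact by a rare and expensive correction is also a known idea; see Göbel et al. [2024]. Our correction never computes the probability of an output. Our marks are a form of splitting [Nummelin, 1978], and our responses resemble the response functions of Balke and Pearl [1994].

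## 8 Conclusion

For tame BLOG models with one population, or with populations of polynomially related sizes, the guarantee of finite time per sample can be replaced by a bound on expected time that does not involve the number of objects. The samples remain exact. The tables and constants depend on the model and may be very large, and we have neither bounded them nor implemented the sampler. Reducing the factor $1/P(e)$ and admitting exact counts of global sets are left open.

## References

[Abiteboul et al., 1992] S. Abiteboul, K. Compton, and V. Vianu. Queries are easier than you thought (probably). *PODS*, 1992.

[Balke and Pearl, 1994] A. Balke and J. Pearl. Probabilistic evaluation of counterfactual queries. *AAAI*, 1994.

[Beame et al., 2015] P. Beame, G. Van den Broeck, E. Gribkoff, and D. Suciu. Symmetric weighted first-order model counting. *PODS*, 2015.

[Biswas et al., 2020] A. S. Biswas, R. Rubinfeld, and A. Yodpinyanee. Local access to huge random objects through partial sampling. *ITCS*, 2020.

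[Dubhashi and Ranjan, 1998] D. Dubhashi and D. Ranjan. Balls and bins: A study in negative dependence. *Random Structures & Algorithms*, 13, 1998.

[Fagin, 1976] R. Fagin. Probabilities on finite models. *J. Symbolic Logic*, 41, 1976.

[Glebskii et al., 1969] Y. Glebskii, D. Kogan, M. Liogon'kii, and V. Talanov. Range and degree of realizability of formulas in the restricted predicate calculus. *Cybernetics*, 5, 1969.

[Göbel et al., 2024] A. Göbel, J. Liu, P. Manurangsi, and M. Pappik. Perfect sampling from rapid mixing. arXiv preprint, 2024.

[Goldreich et al., 2010] O. Goldreich, S. Goldwasser, and A. Nussboim. On the implementation of huge random objects. *SIAM J. Computing*, 39, 2010.

[Hardy, 1910] G. H. Hardy. *Orders of Infinity*. Cambridge University Press, 1910.

[Jaeger, 1998] M. Jaeger. Convergence results for relational Bayesian networks. *LICS*, 1998.

[Jaeger, 2015] M. Jaeger. Lower complexity bounds for lifted inference. *Theory and Practice of Logic Programming*, 15, 2015.

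[Karp et al., 1989] R. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms*, 10, 1989.

[Koponen, 2020] V. Koponen. Conditional probability logic, lifted Bayesian networks, and almost sure quantifier elimination. arXiv:2004.01649.

[Koponen and Tousinejad, 2024] V. Koponen and Y. Tousinejad. Random expansions of trees with bounded height. arXiv:2410.11775.

[Koponen and Weitkämper, 2021] V. Koponen and F. Weitkämper. Asymptotic elimination of partially continuous aggregation functions in directed graphical models. arXiv:2106.10122.

[Lewis and Shedler, 1979] P. Lewis and G. Shedler. Simulation of nonhomogeneous Poisson processes by thinning. *Naval Research Logistics Quarterly*, 26, 1979.

[Lyons et al., 1995] R. Lyons, R. Pemantle, and Y. Peres. Conceptual proofs of L log L criteria for mean behavior of branching processes. *Annals of Probability*, 23, 1995.

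[Milch, 2006] B. Milch. *Probabilistic Models with Unknown Objects*. PhD thesis, UC Berkeley, 2006.

[Milch et al., 2005a] B. Milch, B. Marthi, S. Russell, D. Sontag, D. L. Ong, and A. Kolobov. BLOG: Probabilistic models with unknown objects. *IJCAI*, 2005.

[Milch et al., 2005b] B. Milch, B. Marthi, D. Sontag, S. Russell, D. L. Ong, and A. Kolobov. Approximate inference for infinite contingent Bayesian networks. *AISTATS*, 2005.

[Nummelin, 1978] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 43, 1978.

[Wang et al., 2024] Y. Wang, J. Pu, Y. Wang, and O. Kuželka. Lifted algorithms for symmetric weighted first-order model sampling. *Artificial Intelligence*, 2024. arXiv:2308.08828.

[Wu et al., 2018] Y. Wu, S. Srivastava, N. Hay, S. Du, and S. Russell. Discrete-continuous mixtures in probabilistic programming: Generalized semantics and inference algorithms. *ICML*, 2018.

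[arXiv:2612.16091] Practical lifted sampling for two-variable logic with counting quantifiers. 2026.
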